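# Learning Curves, Re-sampling Plans and Complexity of Non-smooth Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The predictive loss and the training loss of a network depend on the order in which the examples are presented. The present paper derives their asymptotic expectations and variances for stochastic descent with any order and any learning coefficients that are independent of the data and spread the recent updates over many examples. The network has a fixed number of weights and is kept by projection in an attracting neighborhood of a non-degenerate optimum. The loss need not be convex, and its gradient may jump, as it does for ReLU units. The complexity term of the learning curves is the same for all such plans. For a small constant learning coefficient, cyclic presentation minimizes the time-averaged predictive loss, to leading order, among all data-independent orders. The results also extend the Network Information Criterion to non-smooth networks.

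## 1 INTRODUCTION

A learning curve records what a network gains from its examples and what it loses through the noise of the learning procedure. Murata, Yoshizawa and Amari [1993] separated these two effects. For $t$ examples and a learning coefficient $\varepsilon$, they found that the expected predictive and training losses differ from the optimal loss by

$$\pm\frac1{2t}\mathrm{tr}\,GQ^{-1}+\frac\varepsilon2\mathrm{tr}\,QV ,$$

where $G$ is the covariance of the gradient, $Q$ is the Hessian, and $QV+VQ=G$. They also gave the variances and a criterion for model selection, NIC. Their theory requires a smooth loss, a constant $\varepsilon$, and an independent random choice of example at each step.

Independent sampling has since been analyzed in much finer detail (see Dieuleveut et al. [2020], Wang et al. [2026], etc.). Other orders have mostly been compared through bounds on the optimization error (see Safran and Shamir [2020], Liu [2026], etc.). Three works are closest to ours. Ying et al. [2019] computed the steady-state distance to the empirical minimizer under random reshuffling, for smooth strongly convex losses. Nikolakakis et al. [2023] bounded the generalization gap of all data-independent orders, for smooth losses. De Sa et al. [2026] obtained exact constants for several particular orders in a high-dimensional Gaussian linear problem, where a single shuffle gave the best test loss.

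The present paper gives exact leading terms for all sufficiently spread data-independent plans, with uniform remainders and without convexity or a continuous gradient (Theorems 1 and 2). For smooth losses, it identifies the difference of the two curves even when that difference is polynomially smaller than the noise of learning (Theorem 3). For constant $\varepsilon$, it determines the least time-averaged predictive loss over all data-independent orders, spread or not (Theorem 4). As in the 1993 theory, the number of weights is fixed and the optimum is non-degenerate. The requirement of a suitable initial value is replaced by a projection.

## 2 STATEMENT OF THE PROBLEM

Let $z_1,\dots,z_t$ be independent copies of an input-output pair $z=(x,y)$. The weight vector $\theta$ ranges over a compact convex set $\Theta\subset\mathbf R^m$, which contains the ball of radius $R_0>0$ around a point $\theta^*$. The pointwise loss $d(z,\theta)$ may include a regularization term, and the model may be unfaithful. Put

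$$L(\theta)=\mathrm E\,d(z,\theta),\qquad \hat L(\theta)=\frac1t\sum_{i=1}^t d(z_i,\theta).\tag{1}$$

Let $g(z,\theta)$ be the vector used as the gradient of $d$, for example the output of back-propagation. Define

$$F(\theta)=\mathrm E\,g(z,\theta),\qquad \omega(z,\theta,\delta)=\sup_{\theta'\in\Theta,\ |\theta'-\theta|\le\delta}|g(z,\theta')-g(z,\theta)|.\tag{2}$$

All functions and suprema are taken to be measurable. With $\Delta=\theta-\theta^*$, we assume the following for all $\theta\in\Theta$.

**(A1)** $d(z,\theta)-d(z,\theta^*)=\int_0^1g(z,\theta^*+u\Delta)^{\mathrm T}\Delta\,du$. Also $\mathrm E\,d(z,\theta^*)^2<\infty$, and $|g(z,\theta)|\le M(z)$ for a function $M$ with finite moments of all orders.

**(A2)** $\mathrm E\,\omega(z,\theta,\delta)\le K\delta$ for all $\delta>0$. We choose $K\ge\mathrm E M$.

**(A3)** $F(\theta)=Q\Delta+O(|\Delta|^2)$ for a symmetric matrix $Q$, and $F(\theta)^{\mathrm T}\Delta\ge\mu|\Delta|^2$ for some $\mu>0$.

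Condition (A2), of the type used by Huber [1967], asks for continuity only on average. The inequality in (A3) holds on a small ball whenever the expansion holds with $Q$ positive definite. The assumptions imply that $F$ is $K$-Lipschitz, that $Q\ge\mu I$, and that

$$L(\theta)-L(\theta^*)=\tfrac12\Delta^{\mathrm T}Q\Delta+O(|\Delta|^3),\qquad L(\theta)-L(\theta^*)\ge\tfrac\mu2|\Delta|^2.\tag{3}$$

We write $g_i^*=g(z_i,\theta^*)$. This vector has mean zero, and $G$ denotes its covariance matrix.

One example is a smooth network near a non-degenerate minimum, with suitable moments. Another is the ReLU network $f(x,\theta)=\sum_jv_j(w_j^{\mathrm T}x+c_j)_+$ with squared error and a smooth regularizer. Suppose that $w_j\ne0$ on $\Theta$ and that $x$ has a compactly supported density $\pi$. Suppose also that $\pi(x)$ and $\pi(x)\mathrm E[y|x]$ are Lipschitz, and that each conditional moment of $|y|$ is bounded. Then (A1) holds. A change of size $\delta$ in $\theta$ switches a unit only for $x$ in slabs of volume $O(\delta)$, which gives (A2).

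In this example each component of $F$, apart from the regularizer, is the integral over a half-space of a function that is Lipschitz in $(x,\theta)$ and piecewise polynomial in $\theta$. Moving the integrand and moving the half-space each give a linear term plus $O(|\Delta|^2)$, and their interaction is $O(|\Delta|^2)$. Hence the expansion in (A3) holds at a local minimum. Non-degeneracy remains an assumption, and it requires a regularizer that breaks the scaling symmetry.

Below, $\|\cdot\|_p$ is the $L^p$ norm and $\|\cdot\|$ is the operator norm. The constants $c,C$, those in $O(\cdot)$, and the meaning of "small" depend only on the above model and on fixed exponents. They never depend on $t$, the number of steps, the plan or the initial value.

**Lemma 1** *For $p\ge2$, deterministic matrices $B_i$ and a vector-valued function $f$,*

$$\Big\|\sum_iB_i\big(f(z_i)-\mathrm Ef\big)\Big\|_p\le C_p\Big(\sum_i\|B_i\|^2\Big)^{1/2}\|f\|_p.\tag{4}$$

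*Moreover, $\|\omega(\cdot,\theta,\delta)\|_4\le C\delta^{1/8}$.*

*Proof.* For independent centered $X_i$, the Marcinkiewicz–Zygmund inequality states that $\|\sum X_i\|_p\le C_p\|\sum|X_i|^2\|_{p/2}^{1/2}$. The triangle inequality then gives (4). The second claim follows from $\mathrm E\omega^4\le(\mathrm E\omega)^{1/2}(\mathrm E(2M)^7)^{1/2}$. ∎

## 3 LEARNING PROCEDURE

**Definition 1 (Descent with a Plan)** *A plan consists of indices $i(k)\in\{1,\dots,t\}$ and coefficients $0<\varepsilon_k\le1/\|Q\|$, $k\ge0$, chosen independently of the sample. The weights are updated by*

$$\theta_{k+1}=\mathrm{Proj}_\Theta\big(\theta_k-\varepsilon_k\,g(z_{i(k)},\theta_k)\big).\tag{5}$$

*The initial value $\theta_0\in\Theta$ is arbitrary and may depend on the sample.*

Plans are deterministic unless stated otherwise, and random plans are treated by conditioning. We write $\Delta_k=\theta_k-\theta^*$. The symbols $g_k(\theta)$, $\omega_k(\theta,\delta)$ and $M_k$ denote the corresponding functions at $z_{i(k)}$. For an interval $J$ of steps, put

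$$|J|=\sum_{k\in J}\varepsilon_k,\qquad A_i(J)=\sum_{k\in J,\ i(k)=i}\varepsilon_k,\qquad\rho(J)=\sum_iA_i(J)^2.\tag{6}$$

We call $|J|$ the length of $J$. The function $\rho$ is increasing and superadditive, and $\sqrt\rho$ is subadditive.

**Definition 2 (Spread)** *Let $s>0$ be small and $T=\log^2(1/s)$. A plan is $s$-spread at step $n$ if some interval $J_0=[n_0,n)$ satisfies $T\le|J_0|\le T+1$ and $\rho(J_0)\le s$.*

This implies $\varepsilon_k\le\sqrt s$ on $J_0$ and, by the Cauchy–Schwarz inequality, $1/t\le s$. For the usual plans, $s$ can be taken slightly larger than $1/t+\varepsilon$. We call a quantity *negligible* if it is $O(s^\nu)$ for every $\nu$. An example is $e^{-cT}$.

For a general plan, $\theta_k$ already depends on the example it is about to meet, so the noise is not a martingale difference. Because $g$ may jump, neighboring trajectories need not approach each other either. We therefore control all possible paths at once. The argument combines bracketing (see van der Vaart [1998]) with averaging over short blocks (see Kushner and Yin [2003]).

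For a fixed $\eta\in(0,1/4)$, put

$$b(J)=s^{-\eta}\big(\sqrt{\rho(J)}+s\big),\qquad R=s^{1/2-2\eta}.$$

If $\rho(J)\le s$, then $b(J)\le2s^{1/2-\eta}=o(R)$.

**Lemma 2** *Fix $\eta$ and $\nu>0$. Let $|J_0|\le T+1$ and $\rho(J_0)\le s$, with $s$ small. With probability at least $1-s^\nu$, the following hold for all intervals $J\subset J_0$, all $\theta\in\Theta$, all $\delta\ge0$ and all points $\theta_k'\in\Theta$ with $|\theta'_k-\theta|\le\delta$:*

$$\Big|\sum_{k\in J}\varepsilon_kg_k(\theta'_k)-|J|F(\theta)\Big|\le2K|J|\delta+b(J),\tag{7}$$

$$\sum_{k\in J}\varepsilon_kM_k\le K|J|+b(J),\qquad\sum_{k\in J}\varepsilon_k^2M_k^2\le s^{1-\eta}.\tag{8}$$

*Proof.* Cut $J_0$ greedily into atoms, each of which is a maximal interval of length at most $s^2$ or a single longer step. Two consecutive atoms have total length above $s^2$, so there are $O(T/s^2)$ atoms.

Take an $s$-net of $\Theta$ with $O(s^{-m})$ points. Consider the functions $M$, $g(\cdot,\vartheta)$ and $\omega(\cdot,\vartheta,\delta')$, where $\vartheta$ is in the net and $\delta'=2^js\le4\,\mathrm{diam}\,\Theta$, $j\ge0$. They are bounded by $2M$, and their number is polynomial in $1/s$.

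For any such $f$ and any union $J$ of consecutive atoms, (4) and Markov's inequality show that $|\sum_J\varepsilon_k(f(z_{i(k)})-\mathrm Ef)|\le s^{-\eta/2}\sqrt{\rho(J)}$, except with probability $O(s^{p\eta/2})$. On an atom of length at most $s^2$, we have $\sum\varepsilon_kM_k\le s$, except with probability $O(s^p)$. Every interval is a union of consecutive atoms and at most two pieces of short atoms. For large $p$, a union bound therefore gives, with probability at least $1-s^\nu/2$,

$$\Big|\sum_{k\in J}\varepsilon_k\big(f(z_{i(k)})-\mathrm Ef\big)\Big|\le s^{-\eta/2}\sqrt{\rho(J)}+Cs\quad\text{for all }J\text{ and }f.\tag{9}$$

For (7) we may assume $\delta\le\mathrm{diam}\,\Theta$. Choose $\vartheta$ within $s$ of $\theta$, and $\delta'$ between $\delta+s$ and $2(\delta+s)$. Then $|g_k(\theta'_k)-g_k(\vartheta)|\le\omega_k(\vartheta,\delta')$. By (9) and (A2), the left side of (7) is at most $K|J|(2\delta+3s)+2s^{-\eta/2}\sqrt{\rho(J)}+Cs$, which proves (7).

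The first part of (8) follows from (9) with $f=M$. The second sum is at most $\sum_iA_i(J_0)^2M(z_i)^2$. Its $L^p$ norm is $O(s)$, so Markov's inequality applies again. ∎

**Lemma 3** *Let the plan be $s$-spread at step $n$, and let $n_1$ be the first step with $|[n_0,n_1)|\ge T/2$. On the event of Lemma 2, $|\Delta_k|\le R$ for $n_1\le k\le n$, and the projection is inactive on $[n_1,n)$. Moreover, for a constant $u>0$ and every $J=[k,k')\subset[n_1,n)$ with $|J|\le2u$,*

$$\max_{k\le l\le k'}|\theta_l-\theta_k|\le2K|J|R+2b(J).\tag{10}$$

*Proof.* We choose first $u$ and then $s$ small. Let $J=[k,k')\subset J_0$ have length at most $2u$, and let $\delta_J$ be the left side of (10). By (8), $\delta_J\le\sum_J\varepsilon_lM_l\le3Ku$.

Suppose first that $|\Delta_k|\le R_0/2$. With $3Ku\le R_0/2$, no projection occurs in $J$. Applying (7) to the initial segments of $J$, with $\theta=\theta_k$, gives $\delta_J\le K|J||\Delta_k|+2K|J|\delta_J+b(J)$. With $8Ku\le1$, it follows that

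$$\delta_J\le2K|J||\Delta_k|+2b(J).\tag{11}$$

By (7), (11) and (A3),

$$|\Delta_{k'}|\le\big|\Delta_k-|J|F(\theta_k)\big|+2K|J|\delta_J+b(J)\le\big(1-\mu|J|+5K^2|J|^2\big)|\Delta_k|+2b(J).$$

Suppose next that $|\Delta_k|>R_0/2$ and $|J|\ge u$. Since the projection is non-expansive,

$$|\Delta_{l+1}|^2\le|\Delta_l|^2-2\varepsilon_lg_l(\theta_l)^{\mathrm T}\Delta_l+\varepsilon_l^2M_l^2 .$$

Sum over $J$ and replace $\Delta_l$ by $\Delta_k$ in the middle term, at a cost of at most $2(3Ku)^2$. By (7), (8) and (A3),

$$|\Delta_{k'}|^2\le(1-2\mu|J|)|\Delta_k|^2+C(u^2+R)\le(1-\mu|J|)|\Delta_k|^2,$$

where $C$ does not depend on $u$.

In both cases, $|\Delta_{k'}|\le e^{-\mu|J|/2}|\Delta_k|+4s^{1/2-\eta}$ whenever $u\le|J|\le2u$. Cut $J_0$ into such blocks and possibly a shorter last block, and iterate. At the start of any block meeting $[n_1,n)$, we obtain $|\Delta_k|\le Ce^{-\mu T/4}+Cs^{1/2-\eta}=o(R)$. The first case applies to all these blocks, and (11) gives the assertions. ∎

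The influence of the $i$th example on $\theta_n$ is described by the symmetric matrix

$$W_i=\sum_{k<n,\ i(k)=i}\varepsilon_k\Pi_{k+1},\qquad\Pi_k=\prod_{l=k}^{n-1}(I-\varepsilon_lQ).\tag{12}$$

We have $\|\Pi_k\|\le\prod_{l=k}^{n-1}(1-\mu\varepsilon_l)$, and telescoping gives

$$\sum_{k<l}\varepsilon_k\|\Pi_{k+1}\|\le\mu^{-1}e^{-\mu|[l,n)|},\qquad\sum_iW_i=Q^{-1}(I-\Pi_0).\tag{13}$$

For an $s$-spread plan, the steps before $n_1$ thus contribute negligibly. In particular $\sum_i\|W_i\|^2\le Cs$, and $\sum_iW_i-Q^{-1}$ is negligible.

**Lemma 4** *Let $\gamma=1/(160(m+1))$ and $Y=-\sum_iW_ig_i^*$. If the plan is $s$-spread at step $n$, then*

$$\|\Delta_n-Y\|_4\le Cs^{1/2+\gamma},\qquad\|Y\|_p\le C_p\sqrt s\quad(p\ge2).\tag{14}$$

*Proof.* The second bound follows from (4). For the first, put $a=s^{4\gamma}$ and use Lemma 2 with $\eta=\gamma/2$ and $\nu=8$. Then $R=s^{1/2-\gamma}\le s^{2/5}$. By Hölder's inequality, the exceptional event contributes at most $s\|\Delta_n-Y\|_8=O(s)$.

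Off that event, Lemma 3 gives

$$\Delta_n=\Pi_{n_1}\Delta_{n_1}-\sum_{k=n_1}^{n-1}\varepsilon_k\Pi_{k+1}\big\{g_k(\theta^*)+(F(\theta_k)-Q\Delta_k)+e_k(\theta_k)\big\},$$

where $e_k(\theta)=g_k(\theta)-F(\theta)-g_k(\theta^*)$. By (13) and (A3), the right side equals $Y+O(R^2)$ apart from the terms $e_k$. It remains to bound those terms.

Cut $[n_1,n)$ into $O(T/a)$ blocks $J$ of length at most $2a$. Take an $aR$-net of the ball $|\theta-\theta^*|\le R$ with at most $(3/a)^m$ points. By (10), on each block all the iterates lie within

$$\delta'_J=(4K+1)aR+2b(J)\le R$$

of a single net point $\vartheta$. The radius $\delta'_J$ is deterministic. Comparing $e_k(\theta_k)$ with $e_k(\vartheta)$ gives

$$\Big|\sum_{k\in J}\varepsilon_k\Pi_{k+1}e_k(\theta_k)\Big|\le2K|J|\delta'_J+\sum_\vartheta Z_{J,\vartheta},\tag{15}$$

where the sum runs over the whole net and

$$Z_{J,\vartheta}=\Big|\sum_{k\in J}\varepsilon_k\Pi_{k+1}e_k(\vartheta)\Big|+\Big|\sum_{k\in J}\varepsilon_k\big(\omega_k(\vartheta,\delta'_J)-\mathrm E\,\omega_k(\vartheta,\delta'_J)\big)\Big|.$$

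Group these two sums by example. Since $|g(z,\vartheta)-g(z,\theta^*)|\le\omega(z,\theta^*,R)$, Lemma 1 gives $\|Z_{J,\vartheta}\|_4\le C\sqrt s\,R^{1/8}$. Now $a^{-m-1}=s^{-1/40}$ and $R^{1/8}\le s^{1/20}$, so

$$\Big\|\sum_{J,\vartheta}Z_{J,\vartheta}\Big\|_4\le CTs^{1/2+1/40}.$$

By superadditivity, $\sum_J\rho(J)\le s$. The Cauchy–Schwarz inequality then gives $\sum_J|J|\sqrt{\rho(J)}\le\sqrt{2a(T+1)s}$. Hence

$$\sum_J|J|\delta'_J\le CT\big(aR+s^{-\eta}\sqrt{as}+s^{1-\eta}\big)\le CTs^{1/2+3\gamma/2}.$$

Both bounds are $O(s^{1/2+\gamma})$. ∎

The exponent $\gamma$ has not been optimized.

## 4 LEARNING CURVES

Exact minimization of $\hat L$ gives every example the same first-order influence $Q^{-1}/t$. We measure the departure of a plan from this by

$$D=\sum_{i=1}^t\Big(W_i-\frac1tQ^{-1}\Big)G\Big(W_i-\frac1tQ^{-1}\Big).\tag{16}$$

By (13), the covariance of $Y$ for a spread plan is, up to a negligible term,

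$$\Sigma=\sum_iW_iGW_i=\frac1tQ^{-1}GQ^{-1}+D.\tag{17}$$

We begin with the predictive loss.

**Theorem 1** *Assume (A1)–(A3). For every plan that is $s$-spread at step $n$, with $s$ small,*

$$\mathrm E[L(\theta_n)]=L(\theta^*)+\frac1{2t}\mathrm{tr}\,GQ^{-1}+\frac12\mathrm{tr}\,QD+O(s^{1+\gamma}),\tag{18}$$

$$\mathrm{Var}[L(\theta_n)]=\frac1{2t^2}\mathrm{tr}\,GQ^{-1}GQ^{-1}+\frac12\mathrm{tr}\,QDQD+\frac1t\mathrm{tr}\,GD+\frac14\sum_i\kappa_i+O(s^{2+\gamma}),\tag{19}$$

*where $\kappa_i=\mathrm{Var}[g_i^{*\mathrm T}B_ig_i^*]-2\,\mathrm{tr}\,B_iGB_iG$ and $B_i=W_iQW_i$.*

*Proof.* Lemma 3, with the exponents used in Lemma 4, gives $\||\Delta_n|^3\|_2\le R^3+Cs^4$. Thus (3) and (14) yield

$$\big\|L(\theta_n)-L(\theta^*)-\tfrac12Y^{\mathrm T}QY\big\|_2\le Cs^{1+\gamma},\qquad\|Y^{\mathrm T}QY\|_2\le Cs.\tag{20}$$

Write

$$Y^{\mathrm T}QY=\sum_ig_i^{*\mathrm T}B_ig_i^*+2\sum_{i<j}g_i^{*\mathrm T}W_iQW_jg_j^* .$$

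The summands are mutually uncorrelated. The mean is therefore $\mathrm{tr}\,Q\Sigma$, and the variance is $2\,\mathrm{tr}\,Q\Sigma Q\Sigma+\sum_i\kappa_i$. Substituting (17) proves both formulas. ∎

The cumulant term is $O(s\max_i\|W_i\|^2)$. It matters at order $s^2$ only if a single example has influence of order $\sqrt s$. We turn to the training loss.

**Theorem 2** *Under the assumptions of Theorem 1,*

$$\mathrm E[\hat L(\theta_n)]=L(\theta^*)-\frac1{2t}\mathrm{tr}\,GQ^{-1}+\frac12\mathrm{tr}\,QD+O(s^{1+\gamma}),\tag{21}$$

$$\mathrm{Var}[\hat L(\theta_n)]=\frac1t\mathrm{Var}[d(z,\theta^*)]+O\big(s/\sqrt t+s^2\big).\tag{22}$$

*Proof.* Put $\bar g=t^{-1}\sum_ig_i^*$ and $\Xi(\theta)=t^{-1}\sum_i(g(z_i,\theta)-F(\theta)-g_i^*)$. By (A1),

$$\hat L(\theta_n)-\hat L(\theta^*)=L(\theta_n)-L(\theta^*)+\bar g^{\mathrm T}\Delta_n+\int_0^1\Xi(\theta^*+u\Delta_n)^{\mathrm T}\Delta_n\,du.\tag{23}$$

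Use the net of Lemma 4 and the comparison leading to (15), now with weights $1/t$ and radius $aR$. Since $1/t\le s$,

$$\Big\|\sup_{|\theta-\theta^*|\le R}|\Xi(\theta)|\Big\|_4\le2KaR+Ca^{-m}t^{-1/2}R^{1/8}\le Cs^{1/2+3\gamma}.$$

We have $|\Delta_n|\le R=s^{1/2-\gamma}$ except with probability $s^8$. The integral in (23) has a bounded fourth moment, so its $L^2$ norm is $O(s^{1+\gamma})$.

By (14), $\|\bar g^{\mathrm T}(\Delta_n-Y)\|_2=O(s^{1+\gamma})$. By (13),

$$\mathrm E[\bar g^{\mathrm T}Y]=-\frac1t\sum_i\mathrm{tr}\,W_iG=-\frac1t\mathrm{tr}\,GQ^{-1}$$

up to a negligible term. Together with (18), this proves (21). These estimates also show that the right side of (23) has $L^2$ norm $O(s)$, which proves (22). ∎

The plan raises both curves by the same amount $\frac12\mathrm{tr}\,QD$, and it leaves the complexity $\mathrm{tr}\,GQ^{-1}$ unchanged. When $s$ is much larger than $1/t$, however, the remainders can hide the difference between the curves. For smooth losses this difficulty can be removed by replacing one example, as in the theory of stability (see Bousquet and Elisseeff [2002]).

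**Theorem 3** *In addition to the assumptions of Theorem 1, suppose that on $|\theta-\theta^*|\le R_0$ we have $g=\nabla d$, and that the Hessian $H(z,\theta)$ of $d$ has norm and Lipschitz constant at most $M(z)$. If $t\le s^{-\alpha}$ for a fixed $\alpha\ge1$, then*

$$\mathrm E[L(\theta_n)-\hat L(\theta_n)]=\frac1t\big(\mathrm{tr}\,GQ^{-1}+O(s^{1/4})\big).\tag{24}$$

*Proof.* Fix $i$. Let $\theta'_k$ be the run in which $z_i$ is replaced by an independent copy $z'$, and put $g'=g(z',\theta^*)$. Then $\mathrm E\,L(\theta_n)=\mathrm E\,d(z_i,\theta'_n)$.

Take $\eta=1/40$ and $\nu=2\alpha+2$. Except with probability $O(s^\nu)$, the following hold:

- Both runs satisfy the conclusions of Lemma 3.
- $M\le s^{-\eta}$ on all $t+1$ examples.
- Inequality (9) holds for $f=H(\cdot,\theta^*)$, whose mean is $Q$.

On this event, $\xi_k=\theta'_k-\theta_k$ satisfies, for $n_1\le k<n$,

$$\xi_{k+1}=(I-\varepsilon_kH_k)\xi_k+\varepsilon_kc_k,\qquad c_k=1_{\{i(k)=i\}}\big(g(z_i,\theta'_k)-g(z',\theta'_k)\big).$$

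Here $H_k$ is the average of $H(z_{i(k)},\cdot)$ between $\theta_k$ and $\theta'_k$. The matrices $S_k=\sum_{n_1\le l<k}\varepsilon_l(H_l-Q)$ have norm at most $R+(T+1)s^{-\eta}R\le s^{2/5}$. For $v_k=(I+S_k)\xi_k$ we obtain

$$\begin{aligned}v_{k+1}&=(I-\varepsilon_kQ)v_k+\varepsilon_k(QS_k-S_{k+1}H_k)\xi_k+\varepsilon_k(I+S_{k+1})c_k\\&=(I-\varepsilon_kQ)v_k+O(\varepsilon_ks^{3/8}|v_k|)+\varepsilon_k1_{\{i(k)=i\}}\big(g_i^*-g'+O(s^{3/8})\big).\end{aligned}$$

With $A_i=A_i(J_0)$, this first gives $|v_k|\le Ce^{-\mu|[n_1,k)|/2}+Cs^{-\eta}A_i$. Inserting that bound in the recursion and using (13) gives

$$\xi_n=W_i(g_i^*-g')+O(s^{3/8-\eta}A_i+s^\nu).$$

The gradient of $d(z_i,\cdot)$ between $\theta_n$ and $\theta'_n$ is $g_i^*+O(s^{-\eta}R)$. Hence

$$d(z_i,\theta'_n)-d(z_i,\theta_n)=g_i^{*\mathrm T}W_i(g_i^*-g')+O(s^{13/40}A_i+s^{\nu-1}).$$

The main term has mean $\mathrm{tr}\,W_iG$. The exceptional event contributes $O(s^{\nu/2})$ to the expectation, by the Cauchy–Schwarz inequality. Now sum over $i$, using (13), $\sum_iA_i\le T+1$ and $ts^{\nu/2}\le s$. ∎

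We next evaluate the curves for a constant coefficient $\varepsilon_k=\varepsilon$, and we put $\sigma=1/t+\varepsilon$. There are three standard plans. *Independent re-sampling* draws each $i(k)$ uniformly. *Reshuffling* uses a new uniform permutation in each epoch of $t$ steps. The *cyclic plan* repeats one permutation.

**Corollary 1** *Assume (A1)–(A3), let $\sigma$ be small, and let $\varepsilon n\ge\log^2(1/\sigma)$. For these three plans, the expected predictive loss (upper sign) and training loss (lower sign) are*

$$L(\theta^*)\pm\frac1{2t}\mathrm{tr}\,GQ^{-1}+\frac\varepsilon4\mathrm{tr}\,G\,\psi(\varepsilon tQ)+O(\sigma^{1+\gamma/2}),\tag{25}$$

*where, with $\varphi=(n\bmod t)/t$,*

$$\psi(\tau)=\begin{cases}1&\text{for independent re-sampling},\\[2pt]1-\dfrac2\tau\Big[(1-e^{-\varphi\tau})^2+e^{-2\varphi\tau}\tanh\dfrac\tau2\Big]&\text{for reshuffling},\\[6pt]\coth\dfrac\tau2-\dfrac2\tau&\text{for the cyclic plan}.\end{cases}\tag{26}$$

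*For independent re-sampling, the total variance of $L(\theta_n)$ is given by (19) with $D=\varepsilon V$, no cumulant term, and remainder $O(\sigma^{2+\gamma/4})$.*

*Proof.* Take $s=\sigma^{1-\gamma/4}$, so that $s^{1+\gamma}\le\sigma^{1+\gamma/2}$. Let $J_0$ be the last $\lceil T/\varepsilon\rceil$ steps. The plan is $s$-spread if $\max_iA_i(J_0)\le s/(T+1)$.

For reshuffling and the cyclic plan this holds because $A_i\le(T+1)/t+2\varepsilon$. For independent re-sampling, $A_i/\varepsilon$ is binomial, so $\sum_i\mathrm EA_i^p\le C_pT^p\sigma^{p-1}$. The condition then fails with negligible probability. The conditional moments in question are bounded for every plan, so these failures can be ignored.

In an orthonormal eigenbasis of $Q$, with eigenvalues $\lambda_j$,

$$\mathrm{tr}\,Q\Sigma=\sum_j\lambda_jG_{jj}U_n(\lambda_j),\qquad U_n(\lambda)=\sum_i\Big(\varepsilon\sum_{k<n,\ i(k)=i}r^{n-1-k}\Big)^2,\quad r=1-\varepsilon\lambda.\tag{27}$$

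Extending the plans to the infinite past changes $U_n$ negligibly. With $\ell=n\bmod t$, the three values of $\mathrm EU_n$ are then, in order,

$$\frac1{t\lambda^2}+\Big(1-\frac1t\Big)\frac{\varepsilon^2}{1-r^2},$$

$$\frac1{t\lambda^2}+\frac{\varepsilon^2}{1-r^2}-\frac1{t\lambda^2}\Big[(1-r^\ell)^2+r^{2\ell}\,\frac{1-r^t}{1+r^t}\Big],$$

$$\frac{\varepsilon^2}{1-r^2}\cdot\frac{1+r^t}{1-r^t}.$$

To see this, expand the square in (27). Under independent re-sampling, two distinct steps use the same example with probability $1/t$. Under reshuffling the same is true, except that the probability is zero within an epoch. Under the cyclic plan they do so exactly when their distance is a multiple of $t$.

Since $-\log r=\varepsilon\lambda(1+O(\varepsilon))$, each value equals $1/(t\lambda^2)+\varepsilon\psi(\varepsilon t\lambda)/(2\lambda)+O(\sigma^2)$. This proves (25).

For independent re-sampling, the same calculation for each entry gives $\mathrm E\Sigma=Q^{-1}GQ^{-1}/t+\varepsilon V+O(\sigma^2)$. The indicators of $i(k)=i(l)$, $k<l$, are pairwise independent, so each entry of $\Sigma$ has variance $O(\varepsilon^2/t)$. The bound on $\max_iA_i$ gives $\sum_i|\kappa_i|=O(s^3)$. The law of total variance proves the last assertion. ∎

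Since $\mathrm{tr}\,G=2\,\mathrm{tr}\,QV$, the case $\psi=1$ recovers the curves of Murata et al. [1993]. The hyperbolic tangent for reshuffling already appears in the steady-state analysis of Ying et al. [2019].

## 5 AN APPLICATION FOR PLAN SELECTION

We now ask which order is best for a constant $\varepsilon$. An arbitrary plan need not be spread, so Theorem 1 alone does not answer this. The following converse shows that concentrating on a few examples is costly.

**Lemma 5** *Let $G\ne0$ and fix $\alpha\in(0,1/2]$. If $J=[k,k')$ is non-empty, $\rho=\rho(J)$ is small and $|J|\le\rho^\alpha$, then $\mathrm E|\Delta_k|^2+\mathrm E|\Delta_{k'}|^2\ge c\rho$.*

*Proof.* The sum $X=\sum_J\varepsilon_lg_l(\theta^*)$ satisfies $\mathrm E|X|^2=\rho\,\mathrm{tr}\,G$ and $\mathrm E|X|^4\le C\rho^2$. By the Paley–Zygmund inequality, $|X|\ge3c_1\sqrt\rho$ with probability at least $2c_2$, for constants $c_1,c_2>0$.

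Apply Lemma 2 with $s=\rho$, $\eta=\alpha/4$, $\nu=1$, $\theta=\theta^*$ and $\delta=0$. Except with probability $\rho$, all partial sums of $X$ have norm at most $R/2$, where $R=\rho^{(1-\alpha)/2}$. The sum $\Omega=\sum_J\varepsilon_l\omega_l(\theta^*,R)$ has mean at most $K\rho^{(1+\alpha)/2}$. Thus, with probability at least $c_2$, both bounds on $X$ hold and $\Omega\le c_1\sqrt\rho$.

On this event, suppose that $|\Delta_k|\le c_1\sqrt\rho$. By induction, the iterates remain within $2c_1\sqrt\rho+R/2\le R$ of $\theta^*$ and are never projected. Hence $|\Delta_{k'}|\ge|X|-|\Delta_k|-\Omega\ge c_1\sqrt\rho$. So one of $|\Delta_k|$, $|\Delta_{k'}|$ is at least $c_1\sqrt\rho$ with probability at least $c_2$. ∎

The next lemma uses the principle that even spacing is best for a convex cost (see Hajek [1985]). We need a version that allows some steps to be discarded.

**Lemma 6** *Let $\lambda$ be an eigenvalue of $Q$, let $\sigma$ be small, and let $N\ge1/(\varepsilon\sigma)$. For every order and every set $\mathcal G\subset\{1,\dots,N\}$ with at least $(1-\beta)N$ elements,*

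$$\frac1N\sum_{n\in\mathcal G}U_n(\lambda)\ge\frac\varepsilon{2\lambda}\coth\frac{\varepsilon t\lambda}2-C(\beta+\sigma)\,\sigma\log\frac1\sigma.\tag{28}$$

*Proof.* Put $\zeta=-\log r$ and $j_0=\lceil\log(1/\sigma)/(\zeta t)\rceil$, so that $\varepsilon j_0\le C\sigma\log(1/\sigma)$. Let $\ell_j(k)$ be the number of steps from the $j$th previous use of example $i(k)$ to step $k$, or $\infty$ if there is no such use. Put $y_k=\sum_{j=1}^{j_0}r^{\ell_j(k)}\le j_0$.

Expanding (27) and dropping non-negative terms gives

$$U_n\ge U'_n:=\varepsilon^2\sum_{k<n}r^{2(n-1-k)}(1+2y_k),\qquad U'_n\le C\varepsilon j_0.$$

The omitted steps therefore cost at most $C\beta\varepsilon j_0$ in the average of $U'_n$. Summing the geometric series in $n$, and using $1/(\varepsilon N)\le\sigma$, we get

$$\frac1N\sum_{n\in\mathcal G}U_n\ge\frac{\varepsilon^2}{1-r^2}\Big(1+\frac2N\sum_{k<N}y_k\Big)-C(\beta+\sigma)\varepsilon j_0.\tag{29}$$

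Fix $j$. At most $jt$ of the numbers $\ell_j(k)$, $k<N$, are infinite. The finite ones add up to at most $jN$ for each example, and hence to at most $jtN$ in all. With $v=\zeta jt$, convexity gives $r^\ell\ge e^{-v}(1+v-\zeta\ell)$. Therefore

$$\sum_{k<N}r^{\ell_j(k)}\ge e^{-v}\big[(N-jt)(1+v)-vN\big]\ge Nr^{jt}-\frac1\zeta,$$

because $v(1+v)e^{-v}\le1$. Summing over $j\le j_0$ and using $r^{j_0t}\le\sigma$ gives

$$\frac1N\sum_{k<N}y_k\ge(1-\sigma)\frac{r^t}{1-r^t}-C\sigma j_0.$$

Substitution in (29) gives the cyclic value computed in Corollary 1, with the stated error. ∎

**Theorem 4** *Assume (A1)–(A3), let $\varepsilon_k=\varepsilon$, and let $\sigma=1/t+\varepsilon$ be small. For every order independent of the sample, deterministic or random, and every $N\ge1/(\varepsilon\sigma)$,*

$$\frac1N\sum_{n=1}^N\mathrm E[L(\theta_n)]\ge L(\theta^*)+\frac\varepsilon4\mathrm{tr}\Big(G\coth\frac{\varepsilon tQ}2\Big)-C\sigma^{1+\gamma/8}.\tag{30}$$

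*The cyclic plan attains this value, up to $O(\sigma^{1+\gamma/8})$, at every step with $\varepsilon n\ge\log^2(1/\sigma)$.*

*Proof.* The last assertion is Corollary 1. For (30), we may condition on the order and assume $G\ne0$. The trace term is $O(\sigma)$. So either (30) holds trivially, or (3) gives

$$\sum_{n=1}^N\mathrm E|\Delta_n|^2\le CN\sigma.\tag{31}$$

Put $s=\sigma^{1-\gamma/4}$, $h=\sigma^{\gamma/32}$ and $\rho_0=sh^2/(4T^2)\ge\sigma^2$. Cut the steps into blocks of $\lceil h/\varepsilon\rceil$ steps. Call a block *heavy* if its value of $\rho$ exceeds $\rho_0$.

Let $k$ and $k'$ lie in the blocks just before and just after a heavy block. Then $J=[k,k')$ satisfies $\rho_0\le\rho(J)\le36h^2$ and $|J|\le6h\le\rho(J)^{\gamma/128}$. By Lemma 5, the sum of $\mathrm E|\Delta_n|^2$ over these two neighboring blocks is at least $c\rho_0h/\varepsilon$. Each block has at most two neighbors. Thus (31) shows that at most $C\varepsilon N\sigma/(\rho_0h)$ heavy blocks have both neighbors in $[1,N]$.

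Let $\mathcal G$ consist of the steps $n$ with $2T/\varepsilon\le n\le N-2T/\varepsilon$ whose preceding $\lceil T/\varepsilon\rceil$ steps meet no heavy block. Each heavy block excludes at most $2T/\varepsilon$ steps. The omitted fraction is therefore

$$\beta\le CT\sigma+\frac{CT\sigma}{\rho_0h}\le CT^3\sigma^{5\gamma/32}.$$

For $n\in\mathcal G$, the preceding window $J_0$ meets at most $2T/h$ blocks. Hence $\sqrt{\rho(J_0)}\le(2T/h)\sqrt{\rho_0}=\sqrt s$, and the plan is $s$-spread at $n$.

Apply Theorem 1 and (27) on $\mathcal G$, and use $L\ge L(\theta^*)$ elsewhere. The average excess loss is then at least

$$\frac12\sum_j\lambda_jG_{jj}\,\frac1N\sum_{n\in\mathcal G}U_n(\lambda_j)-C\sigma^{1+\gamma/2}.$$

Lemma 6 completes the proof, since $\beta\log(1/\sigma)=O(\sigma^{\gamma/8})$. ∎

The three standard plans differ at leading order when $\varepsilon t$ is of order one. For example, let $m=1$ and $\varepsilon tQ=2$. In units of $\varepsilon G/4$, the time-averaged excess loss is $2$ for independent re-sampling, about $1.43$ for reshuffling, and about $1.31$ for the cyclic plan. At the end of an epoch, reshuffling reaches about $1.24$, so the time average in (30) cannot be dropped.

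## 6 AN APPLICATION FOR MODEL SELECTION

Our results give

$$\mathrm E[L(\theta_n)]=\mathrm E[\hat L(\theta_n)]+\frac1t\big(\mathrm{tr}\,GQ^{-1}+o(1)\big)\tag{32}$$

for all $s$-spread plans as $s\to0$, in two situations. For non-smooth losses it suffices that $ts^{1+\gamma}\to0$, which covers the three standard plans with $\varepsilon t$ bounded. For the smooth losses of Theorem 3 it suffices that $s\le t^{-c}$ for some fixed $c>0$.

NIC, like the criterion of Takeuchi [1976], estimates $Q$ by averaging pointwise Hessians. This can fail at a kink. For $d=\frac12(y-(x+\theta)_+)^2$, the pointwise second derivative has mean $\Pr(x>-\theta)$, whereas

$$L''(\theta)=\Pr(x>-\theta)-\pi(-\theta)\,\mathrm E[y\mid x=-\theta].$$

The second term need not vanish in an unfaithful model.

We use the standard remedy of difference quotients. Put $\hat F(\theta)=t^{-1}\sum_ig(z_i,\theta)$ and $\delta=s^{1/4}$. Let $\tilde Q$ have columns $(\hat F(\theta_n+\delta\mathbf e_j)-\hat F(\theta_n))/\delta$, where the $\mathbf e_j$ are the coordinate vectors. Define

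$$\mathrm{NIC}=\hat L(\theta_n)+\frac1t\mathrm{tr}\,\tilde G\tilde Q^{-1},\qquad\tilde G=\frac1t\sum_ig(z_i,\theta_n)g(z_i,\theta_n)^{\mathrm T}.\tag{33}$$

**Corollary 2** *Assume (A1)–(A3). Uniformly over $s$-spread plans as $s\to0$, (33) is defined with probability tending to one, and $\mathrm{tr}\,\tilde G\tilde Q^{-1}\to\mathrm{tr}\,GQ^{-1}$ in probability.*

*Proof.* Apply Lemma 2 to one pass with coefficients $1/t$, taking $1/t$ in place of $s$ and $\eta=1/8$. This gives $\sup_\Theta|\hat F-F|=O_p(t^{-3/8})=o_p(\delta)$. By Lemma 4, $|\Delta_n|=O_p(\sqrt s)$. So (A3) gives $\tilde Q=Q+O_p((s+\delta^2)/\delta)+o_p(1)\to Q$.

When $|\Delta_n|\le\delta$, the matrix $\tilde G$ differs from $t^{-1}\sum_ig_i^*g_i^{*\mathrm T}$ by at most $2t^{-1}\sum_iM(z_i)\omega(z_i,\theta^*,\delta)$. The mean of this bound is $O(\delta^{1/8})$. The law of large numbers gives $\tilde G\to G$. ∎

As with the original NIC, the criterion contains the random term $\hat L(\theta^*)-L(\theta^*)$ of order $1/\sqrt t$. It cancels when the two networks being compared have the same optimal pointwise loss.

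## 7 CONCLUSIONS

Near a non-degenerate optimum, a spread data-independent plan affects the leading terms of both learning curves through a single matrix $D$, even when the gradient is discontinuous. The complexity $\mathrm{tr}\,GQ^{-1}$ does not depend on the plan. For a small constant learning coefficient, the cyclic plan has the least time-averaged predictive loss to leading order.

The analysis does not cover singular optima, networks that grow with the sample, or plans that inspect the data. Whether Theorem 3 holds without smoothness is also left for future work.

**References**

O. Bousquet and A. Elisseeff. (2002) Stability and generalization. *J. Machine Learning Research*, **2**:499–526.

C. De Sa, T. D. Ahle, Y. Bulatov, and C. Ré. (2026) Stochastic optimization under power-law spectra: Tight bounds and shuffling analysis. arXiv:2609.36271.

A. Dieuleveut, A. Durmus, and F. Bach. (2020) Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, **48**(3):1348–1382.

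B. Hajek. (1985) Extremal splittings of point processes. *Math. Oper. Res.*, **10**(4):543–556.

P. J. Huber. (1967) The behavior of maximum likelihood estimates under nonstandard conditions. *Proc. Fifth Berkeley Symp.*, **1**:221–233.

H. J. Kushner and G. G. Yin. (2003) *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. New York: Springer.

Z. Liu. (2026) Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005.

N. Murata, S. Yoshizawa, and S. Amari. (1993) Learning curves, model selection and complexity of neural networks. In *Advances in Neural Information Processing Systems 5*. San Mateo, CA: Morgan Kaufmann.

K. E. Nikolakakis, A. Karbasi, and D. Kalogerias. (2023) Select without fear: Almost all mini-batch schedules generalize optimally. arXiv:2305.02247.

I. Safran and O. Shamir. (2020) How good is SGD with random shuffling? In *Conference on Learning Theory*. arXiv:1908.00045.

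K. Takeuchi. (1976) Distribution of informational statistics and a criterion of model fitting (in Japanese). *Suri-Kagaku*, **153**:12–18.

A. W. van der Vaart. (1998) *Asymptotic Statistics*. Cambridge: Cambridge University Press.

Z. Wang, Y. Wang, I. Narang, F. Wang, Y. Wang, and S. T. Maguluri. (2026) Constant-stepsize stochastic approximation: Finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960.

B. Ying, K. Yuan, S. Vlaski, and A. H. Sayed. (2019) Stochastic learning under random reshuffling with constant step-sizes. *IEEE Trans. Signal Processing*, **67**(2):474–489.
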